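# A SHORT PROOF OF CALIBRATED REGRESSION UNDER DISTRIBUTION DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile forecasts should stay ordered and calibrated when the data distribution changes. Zhao et al. (2021) pursue both goals by joining neighboring quantiles with springs. Their main theorem says that the resulting forecasts are calibrated unless some label receives an exponentially large likelihood. We replace its four-lemma proof by two paragraphs, which give an explicit error bound on every transcript. We also show that the theorem as printed is false, because it relies on an unproved bound on the tension of the springs. Whenever that bound holds, we recover the printed guarantee with the same constants. In general the guarantee must include the logarithm of the tension, and a two-quantile example shows that this is the right order.

## 1 INTRODUCTION

A forecast of the 90% quantile is useful to a decision maker only if about 90% of the labels fall below it. For one quantile, feedback achieves this on any bounded sequence of labels: lower the forecast when it has covered too many labels, and raise it when it has covered too few. With several quantiles, separate feedback can put the forecasts out of order.

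Zhao et al. (2021) keep the order by placing a spring between each pair of neighboring quantiles and predicting the equilibrium. To prove calibration (their Theorem 2), they study the *difference* of the feedback forces at the two ends of an interval. Relating this difference to the label counts takes five cases, and relating it to the length of the interval takes two more lemmas.

Our main observation is that the two ends can be treated separately. If the label has moderate likelihood, the spring in its interval is only moderately compressed. Its lower end therefore cannot be pushed up very hard, and its upper end cannot be pushed down very hard. Each statement concerns one quantile, so taking a logarithm turns it into a bound on that quantile's error. Counting the labels in each interval then finishes the proof.

The printed theorem cannot be proved without a correction. Its proof uses the claim that no spring has tension above the label bound $B$ (Lemma 1 of Zhao et al.). Section 5 gives a transcript on which both that claim and the theorem fail. We therefore prove a bound that assumes nothing about the tension (Theorem 2), and deduce the printed constants on the transcripts where the claim is true (Corollary 1). The argument also covers the PID variant. No result from earlier work is used.

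## 2 PROBLEM SETUP AND BACKGROUND

Fix $B>0$ and levels $\alpha_k=k/(K+1)$ for $k=0,\dots,K+1$. In round $t$, an arbitrary base forecaster supplies an initial prediction $\tilde Z^t\in[-B,B]^K$. The algorithm outputs $Z^t\in\mathbb R^K$. Nature, which may look at $Z^t$, then chooses a label $Y^t\in[-B,B]$. The record of these rounds is the *transcript*.

Both predictions are extended by a $0$-th coordinate $-B$ and a $(K+1)$-th coordinate $B$. A prediction is *feasible* if $\Delta Z_j^t=Z_{j+1}^t-Z_j^t>0$ for $j=0,\dots,K$. It then partitions $[-B,B]$ into the intervals $I_0^t=[-B,Z_1^t]$ and $I_j^t=(Z_j^t,Z_{j+1}^t]$ for $1\le j\le K$. The *likelihood* of the label is

$$L(Z^t,Y^t)=\frac{1}{(K+1)\,\Delta Z_j^t},\qquad\text{where } Y^t\in I_j^t .$$

### 2.1 Calibration

The *error* of quantile $k$ after $T$ rounds is

$$u_k^T=\sum_{t=1}^T\big(\mathbb I(Y^t\le Z_k^t)-\alpha_k\big)\quad(1\le k\le K),\qquad u_0^T=u_{K+1}^T=0 .$$

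**Definition 1.** *A transcript is $b$-calibrated if $|u_k^T|/T\le b(T)$ for all $k$ and $T$.*

The algorithms tolerate errors up to $h(t)=t\,b_\delta^*(t)$, where $b_\delta^*(t)=O(1/\sqrt t)$ is a binomial confidence radius and $h(0)=0$. As in the original proofs, we take $h$ to be nondecreasing. Otherwise, replace $h(T)$ by $\max_{t\le T}h(t)$ in the bounds below.

## 3 PROVING CALIBRATION UNDER DISTRIBUTION DRIFT

We treat the three algorithms of Zhao et al. in turn. All proofs are in Appendix A.

### 3.1 The Basic Algorithm

For a parameter $\beta>0$, the feedback force on quantile $k$ is

$$E_k^t=-\operatorname{sign}(u_k^{t-1})\Big(e^{\beta\max\{|u_k^{t-1}|-h(t-1),\,0\}}-1\Big).\tag{1}$$

The upper bounds use only one property of this formula. Let $t\le T$ and $G\ge0$, and put $H=h(T)+\log(1+G)/\beta$. Then

$$E_k^t\le G\ \Rightarrow\ u_k^{t-1}\ge -H,\qquad\quad E_k^t\ge -G\ \Rightarrow\ u_k^{t-1}\le H.\tag{2}$$

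The basic algorithm predicts $Z_k^t=\tilde Z_k^t+E_k^t$, which need not be feasible.

**Theorem 1** (Zhao et al., 2021)**.** *The basic algorithm is $b$-calibrated on every transcript, with $b(T)=b_\delta^*(T)+\frac{\log(2B+1)+\beta}{\beta T}$.*

### 3.2 The Algorithm with Feasibility Constraints

From now on the initial predictions are feasible. For a parameter $\eta>0$, define the *tension* of spring $j=0,\dots,K$ and the *displacement* of quantile $k$ by

$$A_j^t=\eta\left(\frac{\Delta Z_j^t}{\Delta\tilde Z_j^t}-\frac{\Delta\tilde Z_j^t}{\Delta Z_j^t}\right),\qquad D_k^t=Z_k^t-\tilde Z_k^t .$$

The *spring algorithm* (Algorithm 1 of Zhao et al.) outputs the feasible solution of

$$E_k^t=D_k^t+A_{k-1}^t-A_k^t,\qquad k=1,\dots,K.\tag{3}$$

There is exactly one such solution. Indeed, Eq. (3) says that $Z^t$ is a stationary point of

$$\sum_{k=1}^K\Big(\tfrac12D_k^2-E_kZ_k\Big)+\eta\sum_{j=0}^K\Big(\frac{(\Delta Z_j)^2}{2\Delta\tilde Z_j}-\Delta\tilde Z_j\log\Delta Z_j\Big),$$

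which is strictly convex and tends to infinity at the boundary of the feasible set. Zhao et al. print $D_k^t$ with the opposite sign, but say that removing the springs gives the basic algorithm, which requires the sign above. Our proofs use only $|D_k^t|\le2B$, so they apply to any feasible solution under either sign.

**The printed guarantee.** In its full, non-asymptotic form, the main theorem of Zhao et al. asserts that for $c>2/\beta$,

$$L(Z^t,Y^t)\le\frac{e^{\beta(c-1)/2}-4B}{2\eta B(K+1)}\quad\text{for all }t\le T\tag{4}$$

implies

$$\max_k|u_k^T|/T\le 2Kb_\delta^*(T)+Kc/T.\tag{5}$$

**Calibration properties.** Let $\Lambda=\max_{t\le T}L(Z^t,Y^t)$ and $\tau=\max_{t\le T}\max_jA_j^t$. We have $\tau\ge0$, because the old and the new interval lengths both sum to $2B$. Set

$$G=2B+\tau+2\eta B(K+1)\Lambda.\tag{6}$$

**Theorem 2.** *On every transcript of the spring algorithm and for every $T$,*

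$$\max_k\frac{|u_k^T|}{T}\le 2Kb_\delta^*(T)+\frac KT\Big(1+\frac2\beta\log(1+G)\Big).$$

The three terms of $G$ bound the three forces that can resist the feedback at an end of the label's interval. These are the displacement, the pull of the neighboring spring, and the push of the spring that contains the label.

The tension can be controlled from the inputs alone. If all initial gaps $\Delta\tilde Z_j^t$ are at least $\gamma$, then $\tau\le2\eta B/\gamma$. The tension then adds at most $2K\log(1+2\eta B/\gamma)/(\beta T)$ to the bound.

**Corollary 1.** *Let $c>2/\beta$ and $2h(T)+c\ge1$. On every transcript with $\tau\le B$, Eq. (4) implies Eq. (5).*

The hypothesis $\tau\le B$ is part of what Lemma 1 of Zhao et al. asserts for all transcripts. The condition $2h(T)+c\ge1$ is automatic if $\beta\le2$, and it follows from Eq. (4) if $B\ge1/4$. The original proof needs it too, since it applies its Lemma 2 with $c-1$ in place of $c$.

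For $B\ge1$, the corollary is a substitution into Theorem 2. To match the constants for $B<1$ as well, we repeat the count with weights, which halves the bound of Theorem 2 (Appendix A.1).

### 3.3 The Algorithm with PID Control

The PID variant replaces $E_k^t$ in Eq. (3) by $k_pE_k^t+C_k^t$. Here $C_k^t$ is the sum of an integral and a derivative term, clipped to $[-B,B]$.

**Corollary 2.** *For the PID variant with $k_p>0$, Theorem 2 holds with $(G+B)/k_p$ in place of $G$. If $k_p\ge1$, Corollary 1 holds with $6B$ in place of $4B$ in Eq. (4).*

The constant $6B$ is that of Zhao et al. Their statement allows any $k_p\ge0$, but their proof treats $k_p=1$. Some restriction is needed, since with all gains zero the algorithm returns the initial prediction unchanged.

## 4 RELATED WORK

The notion studied here is probabilistic calibration (Gneiting et al., 2007). For i.i.d. data it can be achieved by recalibration (Kuleshov et al., 2018) or by conformal methods (Vovk et al., 2020).

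For a single level and arbitrary data, Gibbs & Candès (2021) prove long-run coverage by showing that a large error forces a step back toward zero. Angelopoulos et al. (2023, Proposition 2) extend this to general saturating feedback. Our proof of Theorem 1 is that argument, which Zhao et al. also use, and we claim no novelty for it.

For several ordered levels, Ding et al. (2025) obtain calibration from gradient descent with a lazy isotonic projection, and show that several naive ways of ordering the quantiles fail. Liu et al. (2026) extend this approach to general online learners. Their guarantees need no likelihood condition, but they concern other algorithms.

The only earlier analysis of the spring algorithm that we know is that of Zhao et al. (2021). From it we keep the idea of bounding the excess count of each interval when it receives a label, and then telescoping. The new step is the pair of one-sided bounds in Eq. (7), which replaces their Lemmas 1–3.

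## 5 A COUNTEREXAMPLE TO THE PRINTED GUARANTEE

When two initial quantiles are very close, the spring between them is too stiff for the feedback to pull them apart. Nature can then avoid that interval forever while keeping the likelihood small.

**Proposition 1.** *Let $K=2$, and let $B,\beta,\eta>0$ be arbitrary. There are feasible initial predictions and a strategy for nature under which the spring algorithm has $L(Z^t,Y^t)\le 2/(3B)$ for all $t$, and $\max_k|u_k^T|/T\ge1/6$ for all $T$. Moreover, $\tau\le4\eta+2B+e^{\beta T}$.*

On this transcript Eq. (4) holds for any fixed $c$ with $e^{\beta(c-1)/2}\ge4B+4\eta$. The right side of Eq. (5) tends to zero, so the printed guarantee fails, and so does its asymptotic form. The transcript also has $\max_k|u_k^T|\ge\log(1+\tau)/(6\beta)-O(1)$. Thus the logarithmic dependence on $\tau$ in Theorem 2 is of the right order.

## 6 CONCLUSION

Calibration of the spring algorithm follows from the force balance at the two quantiles next to the label. The argument also identifies what the original statement omits: both the compression of the spring containing the label and the tension of its neighbors enter the bound. We have not tried to optimize the dependence on $K$.

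## REFERENCES

Anastasios N. Angelopoulos, Emmanuel J. Candès, and Ryan J. Tibshirani. Conformal PID control for time series prediction. *arXiv:2307.16895*, 2023.

Tiffany Ding, Isaac Gibbs, and Ryan J. Tibshirani. Calibrated multi-level quantile forecasting. *arXiv:2512.23671*, 2025.

Isaac Gibbs and Emmanuel Candès. Adaptive conformal inference under distribution shift. *arXiv:2106.00170*, 2021.

Tilmann Gneiting, Fadoua Balabdaoui, and Adrian E. Raftery. Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society: Series B*, 69(2):243–268, 2007.

Volodymyr Kuleshov, Nathan Fenner, and Stefano Ermon. Accurate uncertainties for deep learning using calibrated regression. In *International Conference on Machine Learning*, pp. 2796–2804, 2018.

Tuo Liu, Edgar Dobriban, and Francesco Orabona. A black-box reduction from regret to multi-level coverage. *arXiv:2611.12059*, 2026.

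Vladimir Vovk, Ivan Petej, Paolo Toccaceli, Alexander Gammerman, Ernst Ahlberg, and Lars Carlsson. Conformal calibrators. In *Conformal and Probabilistic Prediction and Applications*, pp. 84–99, 2020.

Shengjia Zhao, Yusuke Tashiro, Danny Tse, and Stefano Ermon. Provably calibrated regression under distribution drift. Manuscript, 2021.

## A PROOFS

We repeatedly use the following fact. Let $a,s\ge0$. If a sequence starts at $0$ and rises only from values at most $a$, by steps of at most $s$, then it never exceeds $a+s$.

*Proof of Theorem 1.* Let $H=h(T)+\log(1+2B)/\beta$. The error $u_k$ rises in round $t\le T$ only if $Y^t\le\tilde Z_k^t+E_k^t$. Then $E_k^t\ge-2B$, so $u_k^{t-1}\le H$ by Eq. (2). It falls only if $Y^t>\tilde Z_k^t+E_k^t$. Then $E_k^t\le2B$, so $u_k^{t-1}\ge-H$. Every step has size at most $1$, so $|u_k^T|\le H+1$. □

*Proof of Theorem 2.* Let $H=h(T)+\log(1+G)/\beta$, with $G$ as in Eq. (6). We must show that $|u_k^T|\le K(2H+1)$.

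**Step 1: the two ends of the label's interval.** Suppose $t\le T$ and $Y^t\in I_j^t$. Then $-A_j^t\le\eta\,\Delta\tilde Z_j^t/\Delta Z_j^t\le2\eta B(K+1)\Lambda$. Every tension is at most $\tau$ and every displacement is at most $2B$ in size, so Eq. (3) gives

$$E_j^t=D_j^t+A_{j-1}^t-A_j^t\le G\quad(\text{if }j\ge1),\qquad E_{j+1}^t=D_{j+1}^t+A_j^t-A_{j+1}^t\ge-G\quad(\text{if }j<K).$$

By Eq. (2), and because $u_0=u_{K+1}=0$,

$$Y^t\in I_j^t\quad\Longrightarrow\quad u_j^{t-1}\ge-H\ \text{ and }\ u_{j+1}^{t-1}\le H.\tag{7}$$

**Step 2: counting.** In round $t$, the difference $u_{j+1}-u_j$ changes by $\mathbb I(Y^t\in I_j^t)-\frac1{K+1}$. By Eq. (7) it rises only from values at most $2H$, so $u_{j+1}^T-u_j^T\le2H+1$. Each of

$$u_k^T=\sum_{j=0}^{k-1}(u_{j+1}^T-u_j^T)\qquad\text{and}\qquad -u_k^T=\sum_{j=k}^{K}(u_{j+1}^T-u_j^T)$$

has at most $K$ terms. Hence $|u_k^T|\le K(2H+1)$. □

*Proof of Corollary 1 for $B\ge1$.* Put $R=e^{\beta(c-1)/2}$. Eq. (4) and $\tau\le B$ give $G\le R-B$. Hence $1+G\le R$, which is the inequality $1+\frac2\beta\log(1+G)\le c$. □

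*Proof of Corollary 2.* Step 1 now gives $k_pE_j^t+C_j^t\le G$ and $k_pE_{j+1}^t+C_{j+1}^t\ge-G$. Therefore $E_j^t\le G'$ and $E_{j+1}^t\ge-G'$, where $G'=(G+B)/k_p$. So Eq. (7) and its consequences hold with $G'$ in place of $G$. If $k_p\ge1$, $\tau\le B$, and Eq. (4) holds with $6B$, then $G'\le R-2B\le R-B$. This is the only bound on $G$ used in either case of Corollary 1. □

*Proof of Proposition 1.* Take $\tilde Z^t=(-\epsilon_t,\epsilon_t)$, where

$$\epsilon_t=\frac{\eta B}{2(6\eta+2B+e^{\beta t})}<\frac B2 .$$

Nature chooses the midpoint of the longer of $I_0^t$ and $I_2^t$, breaking ties arbitrarily. The middle interval never receives a label, so $u_1^T-u_2^T=T/3$. One of the two errors therefore has size at least $T/6$.

The outer initial intervals have length at least $B/2$, so $A_0^t,A_2^t\le4\eta$. Also $|E_1^t|\le e^{\beta t}$ by Eq. (1). Eq. (3) now gives

$$A_1^t=A_0^t+D_1^t-E_1^t\le4\eta+2B+e^{\beta t},$$

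which proves the bound on $\tau$. If $\Delta Z_1^t\ge B$, we would have $A_1^t\ge\eta\big(\frac{B}{2\epsilon_t}-1\big)=5\eta+2B+e^{\beta t}$, a contradiction. So the longer outer interval has length at least $B/2$, and $L(Z^t,Y^t)\le2/(3B)$. □

### A.1 Matching the Constants for Small $B$

**Proposition 2.** *If Eq. (7) holds for all $t\le T$, then $|u_k^T|\le K(H+\frac12)$ for all $k$.*

*Proof.* Let $n_j=K+1-j$, and let $J$ be the index of the label's interval in a given round. For $0\le j\le K$, the error $u_j$ changes by $n_j/(K+1)-\mathbb I(J\ge j)$. Hence for $j<K$, the weighted difference $u_{j+1}/n_{j+1}-u_j/n_j$ changes by

$$\mathbb I(J\ge j)/n_j-\mathbb I(J\ge j+1)/n_{j+1}.$$

This is $1/n_j$ if $J=j$, and is at most $0$ otherwise. By Eq. (7) and $u_0=0$,

$$\frac{u_{j+1}^T}{n_{j+1}}-\frac{u_j^T}{n_j}\le\frac H{n_{j+1}}+\frac{H\,\mathbb I(j>0)+1}{n_j}.$$

Fix $1\le k\le K$, sum over $j<k$, and multiply by $n=n_k$:

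$$u_k^T\le H+2H\sum_{m=n+1}^{K}\frac nm+\sum_{m=n+1}^{K+1}\frac nm .$$

For $M\ge n$, the sum $\sum_{m=n+1}^Mn/m$ has $M-n$ terms. Each is at most $1$, and at most $n-1$ of them exceed $1/2$, so the sum is at most $(M-1)/2$. This gives $u_k^T\le KH+K/2$.

The reflection $u_k\mapsto-u_{K+1-k}$, $J\mapsto K-J$ preserves both the increments and Eq. (7), so the lower bound follows. □

*Proof of Corollary 1 for all $B$.* As before $G\le R-B$, so $1+G\le2\max\{R,1\}$. Using $c>2/\beta$ and $\max\{c,1\}\le2h(T)+c$, we get

$$H+\frac12\le h(T)+\frac{\log2}{\beta}+\frac{\max\{c,1\}}2\le2h(T)+c .$$

Proposition 2 now gives Eq. (5). □
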